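# Reconstructing Gaussian sources by adaptive spatial sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a memoryless Gaussian source with known covariance, of which $k$ components are sampled at each instant and compressed so that the entire source can be reproduced under mean-squared error. It is classical that choosing the sampling locations adaptively cannot lower the estimation error. We show that it can lower the compression rate, even though the decoder is not told the locations. We give a single-letter characterization of the optimal rate and three results on the gain. For the stationary Gauss–Markov field on $[0,1]$ and every $k\ge2$, adaptive sampling beats all nonadaptive samplers by a positive constant at all distortion levels close enough to the minimum. For each $k\ge2$ there is a Gaussian field, with a white-noise component, for which the rate at excess distortion $\delta\to0$ is $\frac k2\log\frac1\delta+O(1)$ without adaptation and at most $(1+\frac12\log_2k)\log\frac1\delta+O(1)$ with it. For a source with $m$ components, the saving never exceeds $\log\binom mk+\frac k2$ nats. As $k\to\infty$, sources with $m\le4k^2$ attain this bound within a factor $1-o(1)$.

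**Index Terms.** Adaptive sampling, fixed-set sampling, Gaussian memoryless field, Gaussian memoryless multiple source, sampling rate distortion function.

## I. Introduction

Consider a Gaussian vector, or a Gaussian field on $[0,1]$, drawn afresh at each time instant with a known covariance. Only $k$ of its components can be measured per instant. The measurements are compressed by a block code, and a decoder must reproduce the whole source within a prescribed mean-squared error. Boda [1] determined the least rate, called the sampling rate distortion function (SRDf), when the $k$ locations are fixed in advance. We ask whether anything is lost by fixing them. Our sampler takes its samples one after another, and chooses each location in the light of the values already seen.

There is a classical reason to expect no gain. The conditional covariance of a Gaussian source depends on where it was sampled and not on what was observed. Hence adaptation does not reduce the minimum mean-squared error (MMSE), a basic fact in average-case complexity [2] and sensor scheduling [3]. Work on combined sampling and compression of Gaussian sources, such as [1], [4], [5], uses samplers that ignore the observed values. Adaptive sampling without time stamps is studied in [6], but with quantization left aside.

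Nearer to our question are samplers that watch the source itself. For discrete sources, Boda and Narayan [7] show that a sampler which inspects all the components before selecting $k$ of them can outperform source-independent sampling. For the Wiener process, Guo and Kostina [8] obtain large gains from level-crossing sampling, with continuous observation of the process and with sampling times known to the decoder. The idea of acting on a signal to make it easier to estimate or describe appears in Witsenhausen's counterexample [9] and in compression with actions [10].

In our model the sampler sees only what it samples, cannot alter the source, and has no side channel to the decoder. A gain remains because the encoder must describe the conditional mean of the source. Under a fixed set this mean is Gaussian. Under adaptive sampling it is the endpoint of a random walk whose directions the sampler controls, and it can be steered toward a set that is cheap to describe.

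We prove four results.

- The adaptive SRDf has a single-letter characterization (Theorem 1).
- Under a regularity condition, which the Gauss–Markov field of [1] satisfies for every $k\ge2$, nonadaptive sampling is strictly suboptimal at high resolution, and its loss does not vanish in the limit (Theorem 2).
- For suitably constructed fields, adaptation reduces the number of real degrees of freedom to be encoded from $k$ to at most $\log_2k+2$ (Theorem 3).
- For $m$ components, adaptation saves at most $\log\binom mk+\frac k2$ nats. This is asymptotically sharp along a sequence of sources with $m\le4k^2$ (Theorem 4).

Section II sets up the model, and Section III states the results with examples. Section IV gives the achievability proofs and then the converse proofs. Two technical arguments are deferred to the Appendix.

## II. Preliminaries

Let $\mathcal M$ be either $\{1,\dots,m\}$ with counting measure or $[0,1]$ with Lebesgue measure, and let $\mathcal H=L^2(\mathcal M)$. Let $X=\{X_u,\ u\in\mathcal M\}$ be zero-mean Gaussian with a bounded Borel covariance function $r$, all of whose finite covariance matrices are positive-definite. As in [1], i.i.d. repetitions of $X$ form a *Gaussian memoryless multiple source* (GMMS) in the first case and a *Gaussian memoryless field* (GMF) in the second. Logarithms are natural unless a base is shown, and $I(\cdot\wedge\cdot)$ denotes mutual information.

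**Definition 1.** A *$k$-adaptive sampler* observes, at each time $t$, the current source at $k$ distinct locations in succession. Each location is a measurable function of all samples taken before it, at time $t$ or earlier, and of a random variable $U$ independent of the source. The locations lie in a countable set, which may depend on the sampler. The sampler is *nonadaptive* if the locations depend on $U$ alone. A *policy* is a $k$-adaptive sampler for a single time instant that does not use $U$.

**Definition 2.** An $n$-length code consists of a sampler, an encoder that maps $U$ and the samples into $\{1,\dots,J\}$, and a decoder that maps this index alone into $Y^n\in\mathcal H^n$. Its rate is $\frac1n\log J$ and its distortion is
$$\frac1n\sum_{t=1}^n\int_{\mathcal M}\mathbb E\,(X_{ut}-Y_{ut})^2\,du .$$

**Definition 3.** A pair $(R,\Delta)$ is achievable if, for every $\epsilon>0$ and all large $n$, some code has rate at most $R+\epsilon$ and distortion at most $\Delta+\epsilon$. The infimum of achievable rates at level $\Delta$ is denoted $\rho^{\rm ad}(\Delta)$. It is denoted $\rho^{\rm na}(\Delta)$ when only nonadaptive samplers are allowed, and $\rho_A(\Delta)$ when a fixed $k$-set $A$ is always sampled.

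*Remarks.* (i) Clearly $\rho^{\rm ad}\le\rho^{\rm na}\le\inf_A\rho_A$.

(ii) The expectation is taken inside the integral, so fields with an independent noise term at each point are admissible.

We next record the form of the conditional mean. For $A=\{a_1,\dots,a_k\}$, let $\xi_1,\dots,\xi_k$ be the Gram–Schmidt orthonormalization of $X_{a_1},\dots,X_{a_k}$. Define the *directions* $w_j\in\mathcal H$ by $w_j(u)=\mathbb E[X_u\xi_j]$. The conditional mean of $X$ given $X_A$ is $M_A=\sum_j\xi_jw_j$. Let $\Delta_A$ be its mean-squared error, and put
$$\Delta_{\min}=\inf_{|A|=k}\Delta_A,\qquad \Delta_{\max}=\int r(u,u)\,du .$$

Under a policy, the event that the first $j$ locations are $a_1,\dots,a_j$ is determined by $X_{a_1},\dots,X_{a_{j-1}}$. These variables are independent of the corresponding $\xi_j$, and $X_A$ is independent of the residuals $X_u-M_A(u)$. So, if $S$ is the random sampled set, the conditional mean is
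$$M=M_S=\sum_{j=1}^k\xi_j\,w_j ,\tag{1}$$
where the $\xi_j$ are i.i.d. $\mathcal N(0,1)$ and $w_j$ is a function of $\xi_1,\dots,\xi_{j-1}$. A policy may equally be specified in terms of the $\xi_j$. If $Y$ is conditionally independent of $X$ given the samples, then
$$\int\mathbb E\,(X_u-Y_u)^2du=\mathbb E\,\Delta_S+\mathbb E\|M-Y\|^2 .\tag{2}$$
This is the decomposition of Wolf and Ziv [11]. Since $\mathbb E\,\Delta_S\ge\Delta_{\min}$, it also shows that adaptation is useless when the rate is unlimited.

## III. Results

We first characterize the SRDfs. We then exhibit the gain for familiar fields, and finally ask how large it can be.

### A. The adaptive SRDf

For a policy $\pi$ and $\alpha>0$, define
$$F_\pi(\alpha)=\inf_{P_{Y|M}}\Big\{I(M\wedge Y)+\frac{\mathbb E\,\Delta_S+\mathbb E\|M-Y\|^2}{2\alpha}\Big\}.$$
Write $F_A$ for the policy that always samples $A$. Put $F^{\rm ad}=\inf_\pi F_\pi$ and $F^{\rm na}=\inf_AF_A$.

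**Theorem 1.** For a GMMS or a GMF, and $\Delta>\Delta_{\min}$,
$$\rho^{\rm ad}(\Delta)=\sup_{\alpha>0}\Big\{F^{\rm ad}(\alpha)-\frac{\Delta}{2\alpha}\Big\},\qquad \rho^{\rm na}(\Delta)=\sup_{\alpha>0}\Big\{F^{\rm na}(\alpha)-\frac{\Delta}{2\alpha}\Big\}.\tag{3}$$

Thus memory across time adds nothing to time-sharing, and any gain comes from adaptation within an instant.

For a fixed set, let $\lambda_1,\dots,\lambda_k$ be the eigenvalues of the Gram matrix of $w_1,\dots,w_k$. The reverse water-filling solution of [1, Theorem 1 and Proposition 2] reads
$$F_A(\alpha)=\frac{\Delta_A}{2\alpha}+\frac12\sum_{i=1}^k\Big[\log^+\frac{\lambda_i}{\alpha}+\min\Big(1,\frac{\lambda_i}{\alpha}\Big)\Big].\tag{4}$$
Each bracket is nonnegative and at most $1+\log(1+\lambda_i/\alpha)$. It is also at least $\log(e\lambda_i/\alpha)$, with equality when $\lambda_i\ge\alpha$.

### B. Nonadaptive sampling is not optimal

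Call a GMF with continuous covariance *$k$-regular* if the following hold.

**(R1)** Every sequence of $k$-sets with $\Delta_A\to\Delta_{\min}$ has a subsequence converging to a set of $k$ distinct points.

**(R2)** Every set with $\Delta_A=\Delta_{\min}$ has linearly independent directions and can be listed as $a_1,\dots,a_k$, with $0<a_k<1$, so that the following is true. Replace $a_k$ by $a_k+s$, and let $z(s)$ be the projection of the resulting last direction onto the span of the original directions. Then $z$ is twice continuously differentiable near $0$, and $z(0),z'(0)$ are linearly independent.

Condition (R2) says that moving the last sensor turns its direction within the span, instead of merely rescaling it.

**Theorem 2.** For $k\ge2$ and every $k$-regular GMF,
$$\liminf_{\Delta\downarrow\Delta_{\min}}\big[\rho^{\rm na}(\Delta)-\rho^{\rm ad}(\Delta)\big]>0 .$$

The policy in the proof makes a single binary decision. It shifts the last sensor slightly to the left or to the right.

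**Example 1.** The Gauss–Markov field $r(u,v)=p^{|u-v|}$ of [1, Example 2] is $k$-regular for all $0<p<1$ and $k\ge2$; see Appendix A. Hence at high resolution no placement of $k$ sensors, and no time-sharing of placements, is optimal for it. ∎

The constant obtained in Theorem 2 is small. The next example has a gain in the leading term. We use the standard fact that a random vector in $\mathbb R^d$ with bounded second moment, rounded to $h\mathbb Z^d$ with $h\le1$, has entropy at most $d\log(1/h)+O(1)$.

**Example 2.** Let $X_u=\sqrt2(T_1+Z_u)$ for $u\le\frac12$ and $X_u=\sqrt2(T_2+Z_u)$ for $u>\frac12$, where the $T_i$ and $Z_u$ are i.i.d. $\mathcal N(0,1)$. Let $k\to\infty$ through multiples of 4. The conditional mean is isometric to the pair of estimates $(\hat T_1,\hat T_2)$. With $j$ samples on the left,
$$\Delta_A=2+\frac1{1+j}+\frac1{1+k-j}.$$
If $0<j<k$, two of the $\lambda_i$ are at least $\frac12$. Otherwise $\Delta_A\ge\Delta_{\min}+\frac13$. So (3) and (4) with $\alpha=\delta$ give $\rho^{\rm na}(\Delta_{\min}+\delta)\ge\log(1/\delta)-O(1)$.

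Now sample on the left until the first $j>k/2$ at which $\hat T_1$ crosses a multiple of $h=k^{-3/4}$, stopping at $j=3k/4$ in any case. Spend the remaining samples on the right. This is a level-crossing rule in the spirit of [8].

The increments of $\hat T_1$ are independent Gaussians with variances $1/(j(j+1))$. Each run of $\lceil\sqrt k\rceil$ steps therefore moves it by more than $h$ with probability bounded away from zero. Hence $\mathbb E(j-k/2)^2=O(k)$, which gives $\mathbb E\,\Delta_S=\Delta_{\min}+O(k^{-2})$. A crossing fails to occur with probability $e^{-\Omega(\sqrt k)}$.

Round $\hat T_1$ to $h\mathbb Z$ and $\hat T_2$ to $k^{-1}\mathbb Z$. After a crossing, the first rounding error is at most the largest increment after step $k/2$, whose mean square is $O(k^{-2}\log k)$. So at $\delta=Ck^{-2}\log k$, for a suitable constant $C$,
$$\rho^{\rm ad}(\Delta_{\min}+\delta)\le\tfrac74\log k+O(1),\qquad \rho^{\rm na}(\Delta_{\min}+\delta)\ge(2-o(1))\log k .\qquad∎$$

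### C. The size of the gain

At high resolution, each real degree of freedom of $M$ costs $\frac12\log\frac1\delta$ nats. Our main result is that adaptation can reduce their number exponentially, with no increase in the MMSE.

**Theorem 3.** For every $k\ge2$ and $\epsilon>0$ there is a GMF for which, as $\delta\downarrow0$,
$$\rho^{\rm na}(\Delta_{\min}+\delta)=\frac k2\log\frac1\delta+O(1),$$
$$\rho^{\rm ad}(\Delta_{\min}+\delta)\le\frac{\lceil\log_2k\rceil+1+\epsilon}{2}\log\frac1\delta+O(1).$$

The mechanism is visible on the doubly ruled surface $x_3=x_1x_2$. A walk that alternates between its two families of lines takes three linearly independent steps, yet never leaves a set of dimension two. It must know its position to do so, which requires adaptation. The proof uses the higher-dimensional analogue of this surface, the Segre variety.

*Remark.* The field in Theorem 3 is built for the purpose and has a discontinuous covariance. We do not know whether a coefficient of smaller order than $\log k$ is possible.

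For finitely many components the gain is limited in both distortion and rate, much as the gain from feedback is for Gaussian channels [12].

**Theorem 4.** (i) For every GMMS with $m$ components and every $\Delta>\Delta_{\min}$,
$$\rho^{\rm na}(\Delta+\Delta_{\min})\le\rho^{\rm ad}(\Delta),\qquad \rho^{\rm na}(\Delta)-\rho^{\rm ad}(\Delta)\le\log\binom mk+\frac k2 .$$

(ii) For all large $k$ there are a GMMS with $m\le4k^2$ and a level $\Delta>\Delta_{\min}$ such that
$$\rho^{\rm na}(\Delta)-\rho^{\rm ad}(\Delta)\ge(1-o(1))\,k\log k ,$$
where $o(1)\to0$ as $k\to\infty$.

For $m\le4k^2$ the second bound in (i) is at most $k\log k+O(k)$, so (ii) shows that it is asymptotically sharp. The choice of sampling set can thus be worth as many nats as it would take to name the set, although the decoder is never told it. The first bound in (i) says that, at equal rates, adaptation at most halves the distortion.

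## IV. Proofs

### A. Achievability proofs

In each scheme the encoder describes $M$ directly. In contrast to the two-step reconstruction in [1], the decoder need not recover the sampled components.

**Theorem 1.** Repeating a policy produces i.i.d. copies of $M$, with $\mathbb E\|M\|^2<\infty$. By the source coding theorem for abstract alphabets [13], every $P_{Y|M}$ gives codes for this source with rate approaching $I(M\wedge Y)$ and distortion approaching $\mathbb E\|M-Y\|^2$. By (2), the pair
$$\big(I(M\wedge Y),\ \mathbb E\,\Delta_S+\mathbb E\|M-Y\|^2\big)$$
is achievable. Time-sharing achieves the lower convex envelope of these pairs. The envelope is finite for $\Delta>\Delta_{\min}$ and vanishes at $\Delta_{\max}$. It is therefore the supremum of its affine minorants of negative slope, which is the right side of (3). Using fixed sets alone gives the nonadaptive case. ∎

**Theorem 2.** We perturb the Gaussian reproduction law and the policy together. Perturbing a Gaussian law to disprove its optimality is a known device; see [14].

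*Step 1: a variational bound.* For a probability measure $Q$ on $\mathcal H$, let
$$\Lambda_Q(x)=\log\int\exp\Big(\frac{2\langle x,y\rangle-\|y\|^2}{2\alpha}\Big)Q(dy).$$
Draw $Y$ from $Q$ tilted by this integrand at $x=M$. Using $I(M\wedge Y)\le\mathbb E\,D(P_{Y|M}\|Q)$ and $\mathbb E\,\Delta_S+\mathbb E\|M\|^2=\Delta_{\max}$, we get
$$F_\pi(\alpha)\le\frac{\Delta_{\max}}{2\alpha}-\mathbb E\,\Lambda_Q(M).\tag{5}$$

Fix a minimizing set $A$, listed as in (R2). Let $V$ be the span of its directions and $N$ the covariance of $M_A$ on $V$. Take $\alpha\le\min\{1,\frac12\min_i\lambda_i\}$ and put $\Gamma=\mathbf I-\alpha N^{-1}$, so that $\frac12\mathbf I\preceq\Gamma\preceq\mathbf I$.

For measures on $V$, $\Lambda_Q(x)$ depends only on the projection of $x$ onto $V$. For $Q_0=\mathcal N(0,N-\alpha\mathbf I)$ and $x\in V$,
$$\Lambda_{Q_0}(x)=\frac{\langle x,\Gamma x\rangle}{2\alpha}+\frac12\log\det(\alpha N^{-1}),$$
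and the tilted law is $\mathcal N(\Gamma x,\alpha\Gamma)$. With $Q_0$ and $M_A$, the right side of (5) equals $F_A(\alpha)$.

*Step 2: the perturbation.* Below, $C$ and the implied constants depend only on the field and $A$. Let $K\ge1$ be large and $t>0$ small. By (R2) there is $\omega\in V$ with
$$\langle\omega,z(0)\rangle=1,\qquad\langle\omega,z'(0)\rangle=\frac K{\sqrt\alpha},\qquad \frac{K}{C\sqrt\alpha}\le\|\omega\|\le\frac{CK}{\sqrt\alpha}.$$
For $0\le\eta\le\frac12$, let $Q(dy)=\big(1+\eta\sin\langle\Gamma^{-1}\omega,y\rangle\big)Q_0(dy)$. This is a probability measure because $Q_0$ is symmetric. Averaging the sine under the tilted law gives
$$\Lambda_Q(x)=\Lambda_{Q_0}(x)+\log\big(1+\eta\zeta\sin\langle\omega,x\rangle\big),\qquad \zeta=e^{-\alpha\langle\omega,\Gamma^{-1}\omega\rangle/2}\ge e^{-C^2K^2}.\tag{6}$$

The policy samples $a_1,\dots,a_{k-1}$ and computes $\vartheta=\langle\omega,\sum_{j<k}\xi_jw_j\rangle$. It takes its last sample at $a_k+s$, where
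$$s=-s_0\,\operatorname{sgn}(\sin\vartheta),\qquad s_0=t\sqrt\alpha/K .$$

*Step 3: cost and gain.* The values $s=\pm s_0$ are equally likely, and $\xi_k$ is independent of the earlier samples. The first-order terms in $s$ therefore cancel, and
$$\mathbb E\Lambda_{Q_0}(M)-\mathbb E\Lambda_{Q_0}(M_A)=\frac{\mathbb E\langle z(s),\Gamma z(s)\rangle-\langle z(0),\Gamma z(0)\rangle}{2\alpha}\ge-\frac{Ct^2}{K^2}.\tag{7}$$

The variable $\vartheta$ is centered Gaussian with variance $\langle\omega,N\omega\rangle-1$, which is at least 1 for large $K$. Hence $\mathbb E|\sin\vartheta|\ge\mathbb E\sin^2\vartheta\ge\frac25$. Also $b_\pm:=\langle\omega,z(\pm s_0)\rangle=1\pm t+O(t^2)$. Averaging over $\xi_k$ first, we obtain for small $t$
$$\mathbb E\sin\langle\omega,M\rangle=\tfrac12\,\mathbb E|\sin\vartheta|\,\big(e^{-b_-^2/2}-e^{-b_+^2/2}\big)\ge\frac t5 .\tag{8}$$

Fix a large $K$ with $C/K^2\le1/200$. Then fix a small $t\le5e^{-C^2K^2}$, which allows the choice $\eta\zeta=t/10$. Neither $K$ nor $t$ depends on $\alpha$. Since $\log(1+x)\ge x-x^2$ for $|x|\le\frac12$, (5)–(8) give
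$$F^{\rm ad}(\alpha)\le F_A(\alpha)-\frac{t^2}{50}+\frac{t^2}{100}+\frac{t^2}{200}=F_A(\alpha)-\frac{t^2}{200}\tag{9}$$
for all small $\alpha$.

*Step 4: comparison with all sets.* Let $\alpha_j\to0$, and choose $A_j$ with $F_{A_j}(\alpha_j)=F^{\rm na}(\alpha_j)+o(1)$. By (4), $\Delta_{A_j}\to\Delta_{\min}$. By (R1) and continuity of $r$, a subsequence converges to a minimizing set $A$, and the eigenvalues converge too. Since $\Delta_{A_j}\ge\Delta_A$, along this subsequence
$$F^{\rm na}(\alpha_j)\ge F_A(\alpha_j)-o(1).$$

As the sequence $\alpha_j$ was arbitrary, two conclusions follow. By (9), there are $c,\alpha_0>0$ with $F^{\rm ad}\le F^{\rm na}-c$ on $(0,\alpha_0]$. By (4), $F^{\rm na}(\alpha)-\Delta_{\min}/2\alpha\to\infty$ as $\alpha\to0$, so $\rho^{\rm na}(\Delta)\to\infty$ as $\Delta\downarrow\Delta_{\min}$.

Finally, $F^{\rm ad}(\alpha)\le\Delta_{\max}/2\alpha$ for every $\alpha$. So (3) yields
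$$\rho^{\rm ad}(\Delta)\le\max\{\rho^{\rm na}(\Delta)-c,\ \Delta_{\max}/2\alpha_0\},$$
which proves the theorem. ∎

**Theorem 3.** We construct a walk, then a field in which it can be carried out, and then a code.

*Step 1: the walk.* Let $b=\lceil\log_2k\rceil$ and $d=2^b$. Define $\Phi:\mathbb R^b\to\mathbb R^d$ by
$$\Phi(x)=\Big(\prod_{i\in I}x_i\Big)_{I\subseteq\{1,\dots,b\}}.$$
This map is affine in each variable separately, and $\|\partial_i\Phi\|\ge1$. Its values at the $d$ vertices of $\{0,1\}^b$ form a triangular matrix with unit diagonal, so they are linearly independent. Using a Gray code, choose distinct vertices $g_0=0,g_1,\dots,g_{k-1}$ such that $g_j$ differs from $g_{j-1}$ in a single coordinate $i_j$.

Given i.i.d. $\mathcal N(0,1)$ variables $\xi_1,\dots,\xi_k$, set $x^0=0$ and, for $1\le j<k$,
$$v_j=\frac{\partial_{i_j}\Phi(x^{j-1})}{\|\partial_{i_j}\Phi(x^{j-1})\|},\qquad t_j=\frac{\xi_j}{\|\partial_{i_j}\Phi(x^{j-1})\|},\qquad x^j=x^{j-1}+t_je_{i_j}.$$
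The unit vector $v_j$ depends only on $\xi_1,\dots,\xi_{j-1}$. Since $\Phi$ is affine in each variable,
$$\sum_{j<k}\xi_jv_j=\Phi(x^{k-1})-\Phi(0).\tag{10}$$

The Gram determinant of the vectors $\partial_{i_j}\Phi(x^{j-1})$ is a polynomial in $(t_1,\dots,t_{k-1})$. It is nonzero when $x^j=g_j$ for all $j$, since the vectors are then $\pm(\Phi(g_j)-\Phi(g_{j-1}))$. The $t_j$ have a joint pdf, so $v_1,\dots,v_{k-1}$ are linearly independent almost surely.

Write $\operatorname{Gr}$ for the Gram determinant. Choose $\eta\in(0,\frac12]$ and $K$ such that the event
$$E=\Big\{\operatorname{Gr}(v_1,\dots,v_{k-1})\ge2\eta,\ \ \max_{j\le k}|\xi_j|\le K\Big\}$$
has $P(E^c)\le\epsilon/(d+1)$.

*Step 2: the field.* Let $T\sim\mathcal N(0,k\mathbf I_d)$. Let $B$ and all the variables $Z$ below be i.i.d. $\mathcal N(0,1)$, independent of $T$. Put $W=(k+1)(dk+1)$, and let $\mathcal V$ be a countable dense subset of the unit sphere of $\mathbb R^d$. The field has three kinds of components.

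- *Nodes.* For each sequence $\nu=(u_1,\dots,u_j)$ in $\mathcal V$ with $1\le j<k$, let $P=k\mathbf I-\sum_{l<j}u_lu_l^T\succeq2\mathbf I$ and
$$X_\nu=\langle h_\nu,T\rangle+Z_\nu,\qquad h_\nu=\frac{P^{-1}u_j}{\sqrt{1-u_j^TP^{-1}u_j}} .$$
- *Keys.* For each node $\nu$ of length $k-1$ with $\operatorname{Gr}(\nu)\ge\eta$, let
$$X_{\nu*}=B+\sum_\mu X_\mu+W^{-1/2}Z_{\nu*},$$
where $\mu$ runs over the $k-1$ nonempty prefixes of $\nu$, including $\nu$.
- *Bulk.* Place the nodes and keys at distinct rational points, and cut $[0,1]$ into $d+1$ equal intervals. At every other point $u$, let $X_u=\sqrt{d+1}\,(T_i+Z_u)$ in the $i$th interval for $i\le d$, and $X_u=\sqrt{(d+1)W}\,(B+Z_u)$ in the last.

The covariance is bounded and Borel. It is positive-definite on finite sets because each component introduces its own noise variable. Only the bulk contributes to the distortion. Hence the conditional mean is isometric to $(\hat T,\sqrt W\hat B)\in\mathbb R^{d+1}$, and
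$$\Delta_A=d+W+\operatorname{tr}\operatorname{Cov}(T|X_A)+W\operatorname{Var}(B|X_A).\tag{11}$$

Call a key together with its $k-1$ prefixes a *chain*. The vector $h_\nu$ satisfies
$$\frac{Ph_\nu}{\sqrt{1+h_\nu^TPh_\nu}}=u_j .$$
So when $T$ has conditional covariance $P$, observing $X_\nu$ moves $\hat T$ by $\xi_ju_j$ and leaves covariance $P-u_ju_j^T$. After its prefixes, a key reveals $B+W^{-1/2}Z_{\nu*}$. By induction, a chain sampled in order gives
$$M_A=\Big(\sum_{j<k}\xi_ju_j,\ c\,\xi_k\Big),\qquad c=\frac W{\sqrt{1+W}}\ge1.\tag{12}$$
All chains have the same error
$$\Delta^*=d+W+dk-(k-1)+\frac W{1+W}\le d+W+dk .$$
Section IV-B shows that $\Delta^*=\Delta_{\min}$.

*Step 3: the policy.* Compute $v_j$ from the observed innovations as in Step 1. Put $v_j'=v_j$ as long as $\operatorname{Gr}(v_1,\dots,v_j)\ge2\eta$. From the first failure on, let $v'_j$ be a unit vector orthogonal to $v_1',\dots,v_{j-1}'$, chosen measurably. Then $\operatorname{Gr}(v'_1,\dots,v'_{k-1})\ge2\eta$ always. Gram determinants of unit vectors are nonincreasing in $j$, so $v_j'=v_j$ for all $j$ on $E$.

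Round $v_j'$ to a point $u_j$ of a finite $\sqrt\delta$-net contained in $\mathcal V$, and sample the node $(u_1,\dots,u_j)$. For small $\delta$, uniform continuity gives $\operatorname{Gr}(u_1,\dots,u_{k-1})\ge\eta$. The corresponding key therefore exists, and we sample it last. This policy always samples a chain, so $\Delta_S=\Delta^*$ and $M$ is given by (12).

*Step 4: the code.* On $E$, the point $(x^{k-1},\xi_k)$ lies in a fixed bounded subset of $\mathbb R^{b+1}$. Round it to $(\bar x,\bar\xi)\in\sqrt\delta\,\mathbb Z^{b+1}$ and put
$$Y=\big(\Phi(\bar x)-\Phi(0),\ c\,\bar\xi\big).$$
Off $E$, let $Y$ be $M$ rounded to $\sqrt\delta\,\mathbb Z^{d+1}$. By (10), (12) and the local Lipschitz continuity of $\Phi$, we have $\mathbb E\|M-Y\|^2=O(\delta)$. Moreover,
$$I(M\wedge Y)\le H(Y)\le\frac{b+1+(d+1)P(E^c)}2\log\frac1\delta+O(1).$$
Rescaling $\delta$ by a constant gives the stated bound on $\rho^{\rm ad}$. A single fixed chain gives $\rho^{\rm na}(\Delta^*+\delta)\le\frac k2\log\frac1\delta+O(1)$. ∎

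For Theorem 4(ii) we need a walk that loses nearly $\log d$ nats of entropy each time it chooses among $d$ coordinate directions. The next lemma provides one, and is proved in Appendix B. It adapts the idea, familiar from steganography [15], of forcing a syndrome by changing only permitted coordinates.

**Lemma 5.** There are numbers $s_d=(1-o(1))\log d$ such that the following holds for all large $d$ and all $L\ge1$. Let $G_0$ be standard Gaussian in $\mathbb R^d$, with pdf $\varphi$, and let $\xi_1',\dots,\xi_L'$ be i.i.d. $\mathcal N(0,1)$, independent of $G_0$. There exist step sizes $\beta_l\in(0,\frac1{2L}]$, measurable maps $\iota_l:\mathbb R^d\to\{1,\dots,d\}$, and an almost everywhere continuous function $g>0$ with $\log g$ bounded, such that the vectors
$$G_l=G_{l-1}+\beta_l\,\xi_l'\,e_{\iota_l(G_{l-1})}$$
have pdfs, and
$$\int\varphi g\le1,\qquad\mathbb E\log g(G_L)\ge Ls_d .$$

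**Theorem 4(ii).** Apply Lemma 5 with $d=\lfloor k/\log k\rfloor$ and $L=k-d$. Let $\mathcal V_j=\{e_j\}$ for $j\le d$, and $\mathcal V_{d+l}=\{\beta_le_1,\dots,\beta_le_d\}$ for $l\le L$. Choose $\epsilon>0$ with $k(d+1)\epsilon^2\le\frac1{4(k+1)}$, and let $\tau>0$.

With all the scalar variables $B$ and $Z$ i.i.d. $\mathcal N(0,1)$, the GMMS has these components:

- for each $j\le k$, a *cluster* of sensors $\tau(B_j+\epsilon Z_{j,v})$, $v\in\mathcal V_j$;
- the $d$ coordinates of $\epsilon\sum_j\sum_{v\in\mathcal V_j}Z_{j,v}\,v+\tau(Z_1',\dots,Z_d')$;
- $m_0=2k(k+2)$ *bulk* components $(B_1+\dots+B_k+Z_u'')/\sqrt{m_0}$.

Its covariance is positive-definite, and $m\le kd+d+m_0\le4k^2$ for large $k$.

Call a set a *transversal* if it contains one sensor, indexed by $v_j$, from each cluster. Its samples are independent, with innovations $\xi_j=(B_j+\epsilon Z_{j,v_j})/\sqrt{1+\epsilon^2}$. The conditional mean is an orthogonal sum $M^0+\tau M^1$. Here $M^1$ lies in the sensor coordinates and does not depend on $\tau$, and up to isometry
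$$M^0=\mathbf D\Big(\sum_j\xi_j,\ \sum_j\xi_jv_j\Big),\qquad \mathbf D(x_0,x)=\frac{(x_0,\ \epsilon^2x)}{\sqrt{1+\epsilon^2}} .\tag{13}$$

Vectors in the same cluster have equal length. Hence every transversal satisfies $\Delta^0\le\Delta_A\le\Delta^0+O(\tau^2)$, with the common value
$$\Delta^0=1+\frac{k\epsilon^2}{1+\epsilon^2}+\epsilon^2\sum_{j}\sum_{v\in\mathcal V_j}\|v\|^2-\frac{\epsilon^4}{1+\epsilon^2}\sum_j\|v_j\|^2\le1+\frac1{4(k+1)} .$$
Put
$$F^0(\alpha)=\frac{\Delta^0}{2\alpha}+\frac{d+1}2\log\frac e\alpha+\log\det\mathbf D .$$

The policy visits the clusters in order. It sets $G_0=(\xi_1,\dots,\xi_d)$ and $\xi'_l=\xi_{d+l}$, and picks $v_{d+l}=\beta_le_{\iota_l(G_{l-1})}$. Then $\sum_j\xi_jv_j=G_L$ and $\mathbb E\|G_L\|^2\le d+1$.

Let $Y$ be $M^0$ plus independent $\mathcal N(0,\alpha\mathbf I_{d+1})$ noise. The differential entropy of $\mathbf D^{-1}Y$ is at most its cross-entropy against any sub-probability density. Take the product of the $\mathcal N(0,k)$ density and $\varphi g$. Since $G_L$ has a pdf and $\log g$ is bounded and almost everywhere continuous,
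$$\limsup_{\alpha\to0}h(Y)\le\log\det\mathbf D+\frac{d+1}2\log(2\pi e)+\frac12\log k+\frac12-Ls_d .$$

This test channel has rate $R=h(Y)-\frac{d+1}2\log(2\pi e\alpha)$ and total distortion $\Delta=\Delta^0+(d+1)\alpha+O(\tau^2)$. By (2), $\Delta>\Delta_{\min}$. So for all small $\alpha$, and then all small $\tau$, we have an achievable pair with
$$R+\frac\Delta{2\alpha}\le F^0(\alpha)-Ls_d+\frac12\log k+1 .\tag{14}$$
The proof is completed by the nonadaptive bound (15) below. ∎

### B. Converse proofs

We prove the converse of Theorem 1 first, since the remaining bounds rest on it.

**Theorem 1.** Consider an $n$-length code of rate $R$ and distortion $\Delta$. Let $O_t$ denote the locations and values sampled at time $t$, and let $U_t=(U,O_1,\dots,O_{t-1})$. The source at time $t$ is independent of $U_t$. Given $U_t$, it is sampled by a policy, with sampled set $S_t$ and conditional mean $M_t$. Hence
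$$nR\ge I(O^n\wedge Y^n|U)=\sum_tI(O_t\wedge Y^n|U_t)\ge\sum_tI(M_t\wedge Y_t|U_t).$$

The output $Y_t$ is a function of $(U_t,O_t)$ and of the source at later times. So it is conditionally independent of the source at time $t$ given $(U_t,O_t)$, and (2) gives
$$n\Delta=\sum_t\big(\mathbb E\,\Delta_{S_t}+\mathbb E\|M_t-Y_t\|^2\big).$$
Applying the definition of $F_\pi$ conditionally on each $U_t$ gives $R+\Delta/2\alpha\ge F^{\rm ad}(\alpha)$. For a nonadaptive sampler, $S_t$ is fixed given $U_t$, and $F^{\rm na}$ replaces $F^{\rm ad}$. ∎

**Theorem 3.** Let $A$ be a $k$-set that is not a chain. Every key in $A$ then has a prefix outside $A$. Assign to each key in $A$ its shortest unsampled prefix, and let $\mathcal C$ be the set of nodes so assigned. All proper prefixes of a node in $\mathcal C$ are sampled. Therefore each key in $A$ has exactly one prefix in $\mathcal C$.

Reveal $T$, all key noises, and $Z_\mu$ for every node $\mu\notin\mathcal C$. This cannot increase the conditional variance of $B$. What the samples then say about $B$ consists of $B+Z_\mu$ for $\mu\in\mathcal C$, and $B+Z_u$ for the bulk points of $A$ in the last interval. These are at most $k$ observations in independent unit noise, so
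$$\operatorname{Var}(B|X_A)\ge\frac1{k+1}.$$
By (11),
$$\Delta_A\ge d+W+dk+1\ge\Delta^*+1 .$$
Thus $\Delta_{\min}=\Delta^*$, and $F_A(\alpha)\ge(\Delta_{\min}+1)/2\alpha$ for every set that is not a chain.

For a chain, (12) gives $\prod_i\lambda_i\ge\eta$. By (4), for all small $\alpha$,
$$F^{\rm na}(\alpha)\ge\frac{\Delta_{\min}}{2\alpha}+\frac k2\log\frac1\alpha+\frac12\log\eta .$$
Taking $\alpha=\delta$ in (3) gives $\rho^{\rm na}(\Delta_{\min}+\delta)\ge\frac k2\log\frac1\delta-O(1)$. ∎

**Theorem 4(i).** The ordinary rate distortion function of $X$ at level $\Delta$ is at most $\rho^{\rm ad}(\Delta)$. Let $A$ attain $\Delta_{\min}$. The covariance of $M_A$ is dominated by that of $X$. By reverse water-filling, the rate distortion function of $M_A$ is no larger than that of $X$. By (2), its value at $\Delta$ is $\rho_A(\Delta+\Delta_{\min})$. This proves the first inequality.

For the second, a Gaussian integral gives, for every $A$ and $y$,
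$$\mathbb E\,e^{-\|M_A-y\|^2/2\alpha}\le\prod_i(1+\lambda_i/\alpha)^{-1/2}.$$
Under any policy, $M=M_A$ on the event $\{S=A\}$. Summing over $A$ and using the upper bound stated after (4),
$$\mathbb E\exp\Big(-\frac{\Delta_S+\|M-y\|^2}{2\alpha}\Big)\le\sum_Ae^{k/2-F_A(\alpha)}\le\binom mke^{k/2-F^{\rm na}(\alpha)} .$$

If $Y$ is generated from $M$, then $I(M\wedge Y)=I(S,M\wedge Y)$. The Donsker–Varadhan inequality, applied against the product of the marginals of $(S,M)$ and $Y$, gives
$$I(M\wedge Y)+\frac{\mathbb E\,\Delta_S+\mathbb E\|M-Y\|^2}{2\alpha}\ge F^{\rm na}(\alpha)-\log\binom mk-\frac k2 .$$
Hence $F^{\rm na}-F^{\rm ad}\le\log\binom mk+\frac k2$, and (3) completes the proof. ∎

**Theorem 4(ii).** A $k$-set that is not a transversal misses some number $j\ge1$ of the clusters, and so contains at most $j$ bulk components. Reveal all the noise variables outside the bulk, and the variable $B_i$ of each cluster that is hit. The sum of the remaining $B_i$ has variance $j$ and is observed at most $j$ times in unit noise. Its conditional variance is at least $1/(j^{-1}+j)\ge1/(k+1)$. The unsampled bulk components alone therefore give
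$$\Delta_A\ge\Big(1-\frac k{m_0}\Big)\Big(1+\frac1{k+1}\Big)=1+\frac1{2(k+1)}\ge\Delta^0+\frac1{4(k+1)} .$$
So $F_A(\alpha)\ge F^0(\alpha)$ for all small $\alpha$, uniformly in $\tau$.

For a transversal, the vector $(\sum_j\xi_j,\sum_j\xi_jv_j)$ has covariance $\sum_j(1,v_j)(1,v_j)^T$. The first $d+1$ terms of this sum already have determinant $(1-\beta_1)^2\ge\frac14$. By (13), the $d+1$ largest $\lambda_i$ have product at least $(\det\mathbf D)^2/4$. By (4), $F_A(\alpha)\ge F^0(\alpha)-\log2$. Thus, for all small $\alpha$ and every $\tau$,
$$F^{\rm na}(\alpha)\ge F^0(\alpha)-1 .\tag{15}$$

At the level $\Delta$ in (14), relations (3), (14) and (15) give
$$\rho^{\rm na}(\Delta)-\rho^{\rm ad}(\Delta)\ge Ls_d-\tfrac12\log k-2=(1-o(1))\,k\log k .\qquad∎$$

## Appendix

### A. Regularity of the Gauss–Markov field

Write $p=e^{-\gamma}$ and $f(x)=1-e^{-2\gamma x}$. By the Markov property, the conditional variance at a point is $f(x)f(y)/f(x+y)$ if its nearest samples on the two sides are at distances $x$ and $y$. It is $f(x)$ if there are samples on one side only, the nearest at distance $x$.

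Hence $\Delta_A$ is continuous on $[0,1]^k$, with repeated points allowed. Adding a new point lowers it strictly, because the new direction is continuous and nonzero at that point. So all minimizers have $k$ distinct points, and (R1) follows by compactness.

The directions of $A$ span the same space $V$ as the functions $r(\cdot,a_i)$. These functions are linearly independent: interior points give kinks at distinct places, and the endpoints give multiples of $e^{\pm\gamma u}$.

A minimizing set has an interior point. This is clear for $k\ge3$. For $k=2$, replace $\{0,1\}$ by $\{0,1-h\}$. Since $f(y)/f(x+y)$ has a positive derivative in $y$, the error on $[0,1-h]$ falls by at least a constant times $h$. The error on $[1-h,1]$ is $O(h^2)$. So $\{0,1\}$ is not minimizing.

List an interior point $a$ last. By reflection, we may assume that it has a nearest neighbor $l<a$ in $A$. Put $\phi(u)=\sinh\gamma(u-l)$. If $a$ also has a nearest neighbor $l'>a$, put $\psi(u)=\sinh\gamma(l'-u)$. Otherwise put $l'=1$ and $\psi(u)=e^{-\gamma u}$.

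Given the other samples, the covariance of $X_u$ and $X_a$ is a positive constant times $\phi(\min\{u,a\})\psi(\max\{u,a\})$ on $[l,l']$, and zero elsewhere. So the last direction is $w=w^-+w^+$, where
$$w^-=c\,e^{-\chi(a)}\phi\,\mathbb 1_{(l,a)},\qquad w^+=c\,e^{\chi(a)}\psi\,\mathbb 1_{(a,l')},\qquad\chi=\tfrac12\log(\phi/\psi).$$
Here $c>0$ does not depend on $a$, and $\chi'>0$.

For a continuous function $y$, the derivative of $\langle y,w\rangle$ in $a$ is $\chi'(a)\langle y,w^+-w^-\rangle$. The boundary terms cancel because $w$ is continuous at $a$. This derivative is itself continuously differentiable. Thus $z$ is twice continuously differentiable, and $z(0)$ and $z'(0)$ are the projections onto $V$ of $w^++w^-$ and $\chi'(a)(w^+-w^-)$.

It remains to show that $w^+$ and $w^-$ have linearly independent projections. The function $y=r(\cdot,l)-r(l,a)\,r(\cdot,a)$ lies in $V$. It vanishes for $u\ge a$ and is positive for $u<a$. Hence $\langle y,w^+\rangle=0<\langle y,w^-\rangle$, while $\langle r(\cdot,a),w^+\rangle>0$. This proves (R2). ∎

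### B. Proof of Lemma 5

Let $q=\lfloor d/\log^3d\rfloor$ and $\theta=1/\log d$. For $x\in\mathbb R^d$, call the index $i$ *marked* if the fractional part of $x_i$ is less than $\theta$. Let $\sigma(x)$ be the sum of the marked indices modulo $q$. Choose a residue $\sigma_0$ that has probability at most $1/q$ when $x$ is uniform on the unit torus. Define
$$\Psi(x)=\tfrac14\big(1+q\,\mathbb 1\{\sigma(x)=\sigma_0\}\big).$$
This function is periodic and almost everywhere continuous, and its mean over the torus is at most $\frac12$. Let $\iota(x)$ be the least marked index congruent to $\sigma(x)-\sigma_0$, or 1 if there is none.

Let $x$ be uniform on the torus, and obtain $x'$ by adding an independent uniform variable to coordinate $\iota(x)$. With probability at least $1-q(1-\theta)^{\lfloor d/q\rfloor}=1-o(1)$, every residue class contains a marked index. In that case coordinate $\iota(x)$ becomes unmarked with probability $1-\theta$, and then $\sigma(x')=\sigma_0$. Hence
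$$s_d:=\mathbb E\log\Psi(x')-1=(1-o(1))\log d .$$

We use the following fact. If a random vector $G$ has a pdf, then $G/\gamma$ modulo 1 converges in total variation to the uniform law as $\gamma\to0$. For continuous compactly supported pdfs this is convergence of Riemann sums, and such pdfs are dense in $L^1$ among all pdfs.

Start with $g_0=1$. Suppose that $G_{l-1}$ has a pdf and that $g_{l-1}$ is almost everywhere continuous with bounded logarithm. Suppose also that $\int\varphi g_{l-1}\le1$ and $\mathbb E\log g_{l-1}(G_{l-1})\ge(l-1)s_d$. By bounded convergence, choose $\beta_l\in(0,\frac1{2L}]$ so that
$$\sum_{i=1}^d\mathbb E\,\big|\log g_{l-1}(G_{l-1}+\beta_l\xi_l'e_i)-\log g_{l-1}(G_{l-1})\big|\le\tfrac12 .$$
For $\gamma>0$, put $\iota_l(x)=\iota(x/\gamma)$ and $g_l(x)=g_{l-1}(x)\Psi(x/\gamma)$.

Apply the fact above to $(G_{l-1},\beta_l\xi_l')$ and to the density proportional to $\varphi g_{l-1}$. As $\gamma\to0$,
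$$\mathbb E\log\Psi(G_l/\gamma)\to s_d+1,\qquad\limsup\int\varphi g_l\le\tfrac12 .$$
So a small $\gamma$ gives $\int\varphi g_l\le1$ and $\mathbb E\log g_l(G_l)\ge ls_d$.

Finally, $G_l$ always equals one of the $d$ vectors $G_{l-1}+\beta_l\xi_l'e_i$. Each of them has a pdf, so $G_l$ has one too. The lemma follows by induction, with $g=g_L$. ∎

## References

[1] V. P. Boda, "Reconstructing Gaussian sources by spatial sampling," arXiv:1803.05605, 2018.

[2] J. F. Traub, G. W. Wasilkowski and H. Woźniakowski, *Information-Based Complexity*. Academic Press, 1988.

[3] L. Meier, J. Peschon and R. Dressler, "Optimal control of measurement subsystems," *IEEE Trans. Autom. Control*, vol. 12, 1967.

[4] A. Kashyap, L. A. Lastras-Montaño, C. Xia and Z. Liu, "Distributed source coding in dense sensor networks," *Proc. Data Compression Conference*, 2005.

[5] A. Kipnis, Y. C. Eldar and A. J. Goldsmith, "Fundamental distortion limits of analog-to-digital compression," arXiv:1601.06421.

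[6] S. Feizi, V. K. Goyal and M. Médard, "Time-stampless adaptive nonuniform sampling for stochastic signals," arXiv:1110.3774.

[7] V. P. Boda and P. Narayan, "Sampling rate distortion," arXiv:1607.04143.

[8] N. Guo and V. Kostina, "Optimal causal rate-constrained sampling of the Wiener process," arXiv:1909.01317.

[9] H. S. Witsenhausen, "A counterexample in stochastic optimum control," *SIAM J. Control*, vol. 6, 1968.

[10] L. Zhao, Y.-K. Chia and T. Weissman, "Compression with actions," *IEEE Trans. Inf. Theory*, vol. 60, 2014.

[11] J. K. Wolf and J. Ziv, "Transmission of noisy information to a noisy receiver with minimum distortion," *IEEE Trans. Inf. Theory*, vol. 16, 1970.

[12] T. M. Cover and S. Pombra, "Gaussian feedback capacity," *IEEE Trans. Inf. Theory*, vol. 35, 1989.

[13] T. Berger, *Rate Distortion Theory: A Mathematical Basis for Data Compression*. Prentice-Hall, 1971.

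[14] E. Abbe and L. Zheng, "A coordinate system for Gaussian networks," *IEEE Trans. Inf. Theory*, vol. 58, 2012.

[15] J. Fridrich, M. Goljan, P. Lisoněk and D. Soukal, "Writing on wet paper," *IEEE Trans. Signal Process.*, vol. 53, 2005.
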